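\documentclass[11pt]{article}
\usepackage{amsmath, amssymb, amsthm, booktabs, fullpage}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{obs}{Observation}
\newtheorem{rem}{Remark}
\newtheorem{ex}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\ue}{\mathbf{e}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\kl}{kl}

\title{How Many Affine Policies Does $K$-Adaptability Need in\\ Two-Stage Robust Linear Optimization with Fixed Recourse?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study two-stage robust linear programs with $n$ uncertain parameters, $L \geq n$ second-stage constraints, continuous fixed recourse and deterministic costs. We ask how many affine policies must be prepared in advance so that choosing among them is as good, in the worst case, as unrestricted recourse. The answer is governed by $\Lambda = \min\{\log L, \sqrt{n}\}$. For box uncertainty and $L \geq n^2$, the smallest number of policies that is exact for all instances is $\Lambda^{(1+o(1))n}$. For polynomially many constraints, this number is $(\log n)^{(1+o(1))n}$, which exceeds every exponential function of $n$ but is far below the size of any triangulation of the box. We also show that $O(\Lambda \log n)^n$ policies are exact on budget sets with an integer budget, and that $O(\Lambda)^n$ policies suffice on every convex body once it is shrunk towards its centroid by a fixed margin. The last bound is optimal up to the constant in its base when $n^2 \leq L \leq \exp(n^{1/2-\gamma})$ for a fixed $\gamma > 0$.
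\end{abstract}

\section{Introduction}

A decision-maker who can react to new information rarely wants to specify a separate reaction for every scenario. Much of dynamic robust optimization is therefore devoted to simple classes of reactions, and a basic question about any such class is how large it must be before nothing is lost.

We examine this question for \emph{two-stage robust linear programs}
\begin{equation}\label{eq:two_stage}
z^\star(\Xi) \;=\; \inf_{x \in \mathcal{X}} \; \sup_{\xi \in \Xi} \; \inf_{y \in \R^{N_2}} \left\{ c^\top x + d^\top y \,:\, T(\xi) x + W y \leq h(\xi) \right\}.
\end{equation}
Here, $\Xi \subseteq \R^n$ is nonempty and compact, and $T$ and $h$ are affine in $\xi$. The first-stage set $\mathcal{X}$ is arbitrary and may contain integrality restrictions. The second-stage decisions are continuous, and $d$ and $W$ are deterministic. The matrix $W$ has $L$ rows, which include any sign constraints on $y$. We assume throughout that $L \geq n \geq 3$; redundant rows can always be added.

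Subramanyam, Gounaris and Wiesemann~\cite{SGW} proposed to approximate problem~\eqref{eq:two_stage} by \emph{$K$-adaptable affine decision rules}:
\begin{equation}\label{eq:k_adapt}
z_K(\Xi) \;=\; \inf_{\substack{x \in \mathcal{X}, \\ y_1, \ldots, y_K \text{ affine}}} \; \sup_{\xi \in \Xi} \; \inf_{1 \leq k \leq K} \left\{ c^\top x + d^\top y_k(\xi) \,:\, T(\xi) x + W y_k(\xi) \leq h(\xi) \right\}.
\end{equation}
No partition of $\Xi$ is prescribed in~\eqref{eq:k_adapt}, so every piecewise affine rule with $K$ pieces is admissible. We always have $z_K \geq z^\star$. An example in~\cite{SGW} shows that two policies can halve the cost of the best affine rule and close the gap completely. That paper gives no general bound on the number of affine policies needed for $z_K = z^\star$.

The corresponding question for constant policies goes back to~\cite{BC}. If $\Xi$ is convex and only the objective is uncertain, then $n+1$ constant policies are exact~\cite{BK, HKW, SGW}. Much less is known when the constraints are uncertain. Bounds for integer recourse in terms of recourse-stable regions are derived in~\cite{Kurtz}, and convergence as $K \to \infty$ is analyzed in~\cite{KMM, RWH}. It is shown in~\cite{EG} that polynomially many static pieces may give almost no improvement over one.

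A single affine policy~\cite{BGGN} is exact if $\Xi$ is a simplex~\cite{BG}, and the cases in which it is exact for all right-hand sides are characterized in~\cite{Leclere}. Approximation guarantees for certain rules with exponentially many pieces appear in~\cite{BEG}. We know of two general routes to exact rules. The first uses one piece for each dual extreme point needed to represent the recourse function~\cite{QY}. This number can be exponential in $L$ even for one parameter~\cite{Murty}. The second interpolates over a triangulation of $\Xi$, see~\cite{GTW}. For the box, the triangulations of~\cite{OS} give $O(0.816^n n!)$ policies, and no triangulation on the vertices of the box has fewer than $(n+1)^{(n-1)/2}$ simplices~\cite{Glazyrin}.

In this paper, we show that the number of policies is governed by
\begin{equation*}
\Lambda \;=\; \min \{ \log L, \, \sqrt{n} \}.
\end{equation*}
On the side of \emph{sufficiency}, we prove that $O(\Lambda)^n$ policies match $z^\star(\Xi)$ on any convex body $\Xi$ that has been shrunk towards its centroid by a fixed margin. The margin can be removed at the price of a factor $\log n$ per dimension for budget sets with an integer budget. For boxes, $O(\log L \, \log\log n)^n$ policies are exact. None of these bounds depends on the numerical data or on the number of decision variables. On the side of \emph{necessity}, we construct complete recourse instances on the box that need $\Omega(\log L)^n$ policies even to come within a fixed factor of the optimum, provided that $n^2 \leq L \leq \exp(n^{1/2-\gamma})$ for a fixed $\gamma > 0$. For the box and all $L \geq n^2$, our bounds determine the worst-case number of policies as $\Lambda^{(1+o(1))n}$. In particular, models of polynomial size require $2^{\Theta(n \log\log n)}$ policies in the worst case.

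Our proofs use several known tools. We couple a uniform point of a convex body with random signs through the triangular rearrangement of Knothe~\cite{Knothe}, and we localize with the regions of Macbeath~\cite{Macbeath}. We treat constraint slacks as nonnegative functions on the discrete cube, as is done for extended formulations in~\cite{CLRS}, and we bound their linear parts by versions of the level-one inequality, see~\cite{IMR}. The hard instances use local distributions in the spirit of~\cite{SA}. Their analysis borrows the use of Bernstein's inequality from Pisier's estimate of the Rademacher projection~\cite{Pisier}.

Section~\ref{sec:analysis} summarizes the results and turns problem~\eqref{eq:k_adapt} into a covering problem. Sections~\ref{sec:upper} and~\ref{sec:lower} prove the upper and lower bounds, respectively, and Section~\ref{sec:conclusions} concludes.

\textbf{Notation.} Logarithms are natural unless a base is shown. The letter $C$ denotes positive absolute constants that may differ between occurrences. We write $\ue_i$ for the $i^\text{th}$ unit vector and $[n] = \{1, \ldots, n\}$. A convex body is a compact convex set with nonempty interior, and a set $E$ is symmetric if $E = -E$.

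\section{Problem Analysis}\label{sec:analysis}

Table~\ref{tab:summary} summarizes our bounds. This section collects the facts on which they rest.

\begin{table}[!htb]
\centering\small
\begin{tabular}{llll}
\toprule
\textbf{Uncertainty set} & \textbf{Guarantee} & \textbf{Sufficient $K$} & \textbf{Necessary $K$} \\
\midrule
box & exact & $(C \log L \, \log\log n)^n$ & $(\gamma \log L / C)^n$ \\
integer budget $\Gamma$ & exact & $(C \Lambda \log n)^n$ & $(\gamma \Gamma \log L / (Cn))^n$ \\
convex body & margin $\epsilon$ & $(C\Lambda)^n \epsilon^{-(n-1)/2}$ & $(\gamma (1-\epsilon) \log L / C)^n$ \\
\midrule
& & Theorems~\ref{thm:convex}--\ref{thm:box} & Theorem~\ref{thm:lower} \\
\bottomrule
\end{tabular}
\caption{Summary of results. The last column refers to the worst instance (in the last row, also the worst body), and it assumes that $n$ is large and $n^2 \leq L \leq \exp(n^{1/2-\gamma})$.}
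\label{tab:summary}
\end{table}

Our upper bounds are trivial if $z^\star(\Xi) = +\infty$. Otherwise, fix a real number $\theta > z^\star(\Xi)$ and a decision $x \in \mathcal{X}$ whose worst-case cost is below $\theta$. Consider the $L$ second-stage constraints, the constraint $c^\top x + d^\top y \leq \theta$, and $n+1$ constraints that confine $\xi$ to some simplex containing $\Xi$. We write these $\bar{L} = L + n + 2 \leq 3L$ inequalities as $s(\xi, y) \geq 0$, where the \emph{slack map} $s$ is affine. Then
\begin{equation*}
P \;=\; \{ \xi \in \R^n \,:\, s(\xi, y) \geq 0 \text{ for some } y \}
\end{equation*}
is a polytope that contains $\Xi$. We say that a set $B \subseteq \R^n$ is \emph{served} if some affine policy $y$ satisfies $s(\xi, y(\xi)) \geq 0$ for all $\xi \in B$. Served sets lie in $P$, and their subsets are served.

If $K$ served sets cover a set $\Xi'$, then $z_K(\Xi') \leq \theta$. Since our bounds on $K$ will not depend on $\theta$ or $x$, letting $\theta \downarrow z^\star(\Xi)$ gives $z_K(\Xi') \leq z^\star(\Xi)$. It therefore suffices to count served sets.

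\begin{obs}\label{obs:served}
Served sets have the following properties.
\begin{enumerate}
\item[(i)] Every simplex in $P$, of any dimension, is served.
\item[(ii)] If $B$ and $B'$ are served and the linear spaces parallel to their affine hulls meet only in $0$, then $(B + B')/2$ is served. This applies in particular if $B'$ is a single point of $P$.
\end{enumerate}
\end{obs}

\begin{proof}
For (i), interpolate feasible decisions at the vertices. For (ii), let $y$ and $y'$ serve $B$ and $B'$. The map $(b, b') \mapsto \xi = (b + b')/2$ is injective on the product of the affine hulls, so $b$ and $b'$ are affine functions of $\xi$. The policy $(y(b) + y'(b'))/2$ is then affine in $\xi$, and its slack is the average of two nonnegative vectors.
\end{proof}

We will repeatedly use the standard packing bound.

\begin{obs}\label{obs:packing}
Let $B \subseteq \R^r$ be compact and let $E \subseteq \R^r$ be a symmetric convex body. Then $B$ is covered by at most $\vol(B + E/2) / \vol(E/2)$ sets $a + E$ with $a \in B$.
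\end{obs}

\begin{proof}
Take a maximal set of points $a \in B$ whose pairwise differences lie outside $E$. The sets $a + E/2$ are disjoint subsets of $B + E/2$, and the sets $a + E$ cover $B$ by maximality.
\end{proof}

The next lemma drives both the upper and the lower bounds.

\begin{lem}[Sign Coupling]\label{lem:signs}
Let $\xi$ be uniform on a convex body $D \subseteq \R^r$. There is a function $\eta$ of $\xi$ that is uniform on $\{-1, 1\}^r$ and for which $A = \E[\xi \eta^\top]$ has a positive diagonal and satisfies
\begin{equation*}
\frac{\tr A}{r} \;\geq\; (\det A)^{1/r} \;\geq\; \frac{\vol(D)^{1/r}}{2e}.
\end{equation*}
\end{lem}

\begin{proof}
Let $m_i$ be the conditional median of $\xi_i$ given $\xi_1, \ldots, \xi_{i-1}$, and let $\eta_i$ be the sign of $\xi_i - m_i$. Conditionally on $\xi_1, \ldots, \xi_{i-1}$, the sign $\eta_i$ is uniform. Hence $\eta$ is uniform, $A_{ji} = 0$ for $j < i$, and $A_{ii} = \E |\xi_i - m_i| > 0$. Let $\mathrm{H}$ denote differential entropy. The Laplace distribution has the largest entropy for a given mean absolute value, so
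\begin{equation*}
\log \vol(D) \;=\; \sum_{i=1}^r \mathrm{H}(\xi_i \mid \xi_1, \ldots, \xi_{i-1}) \;\leq\; \sum_{i=1}^r \mathrm{H}(\xi_i - m_i) \;\leq\; \sum_{i=1}^r \log (2e A_{ii}).
\end{equation*}
As $A$ is triangular, this is the second inequality. The first is the inequality between the arithmetic and geometric means of the $A_{ii}$.
\end{proof}

\section{Sufficient Numbers of Policies}\label{sec:upper}

We first cover a neighborhood of one point (Section~\ref{sec:local}). We then treat convex bodies (Section~\ref{sec:convex}), budget sets (Section~\ref{sec:budget}) and boxes (Section~\ref{sec:box}).

\subsection{A Local Covering Scheme}\label{sec:local}

For $a \in P$, let $\M(a) = \{ u \in \R^n : a + u \in P, \; a - u \in P \}$ be the Macbeath region of $P$ at $a$, translated to the origin.

\begin{prop}[Local Covering]\label{prop:local}
For every $a \in P$, the set $a + \M(a)/2$ is covered by at most $(C\Lambda)^n$ served sets.
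\end{prop}

\begin{proof}
Translate $a$ to the origin, write $\M = \M(a)$, and identify the span of $\M$ with $\R^r$. The case $r = 0$ is trivial. We claim that there are a point $b \in \M$ and a symmetric convex body $E_0 \subseteq \R^r$ such that
\begin{equation}\label{eq:claim}
b + E_0 \text{ is served} \qquad \text{and} \qquad \vol(E_0) \geq (C\Lambda)^{-r} \vol(\M).
\end{equation}

Assume~\eqref{eq:claim} for the moment. Averaging $b + E_0$ with the point $-b \in P$ shows that $E = E_0/2$ is served. Thus $E \subseteq P$, and by symmetry $E \subseteq \M$. By Observation~\ref{obs:packing}, at most $3^r \vol(\M)/\vol(E) \leq (C\Lambda)^n$ sets $u + E$ with $u \in \M$ cover $\M$. The sets $(u + E)/2$ cover $\M/2$, and they are served by Observation~\ref{obs:served}~(ii). It remains to prove~\eqref{eq:claim} for each of the two terms in $\Lambda$.

\emph{The term $\log L$.} Apply Lemma~\ref{lem:signs} to $\M$ and set $\phi(\eta) = \E[\xi \mid \eta] \in \M$, so that $\E[\phi(\eta) \eta^\top] = A$. For each sign vector $\eta$, choose a decision $y^\eta$ with $\sigma(\eta) = s(\phi(\eta), y^\eta) \geq 0$. For each row $l \in [\bar{L}]$, let $\eta^l$ maximize $\sigma_l$. For $u \in \R^r$, define
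\begin{equation*}
\big( \hat{\xi}(u), \hat{y}(u) \big) \;=\; \frac{1}{2} \, \E \Big[ (1 + u^\top \eta) \, \big( \phi(\eta), y^\eta \big) \Big] + \frac{1}{2\bar{L}} \sum_{l=1}^{\bar{L}} \big( \phi(\eta^l), y^{\eta^l} \big).
\end{equation*}
We have $\hat{\xi}(u) = b + Au/2$ with $b = \hat{\xi}(0) \in \M$. Since $A$ is invertible, $\hat{y}$ is an affine function of $\hat{\xi}$. The weights in the definition may be negative, but they sum to one. Therefore,
\begin{equation}\label{eq:slack}
2 s_l \big( \hat{\xi}(u), \hat{y}(u) \big) \;\geq\; \mu_l + g_l^\top u, \qquad \text{where } \mu_l = \E\, \sigma_l(\eta) + \frac{\sigma_l(\eta^l)}{\bar{L}} \text{ and } g_l = \E[\sigma_l(\eta)\, \eta].
\end{equation}

Let $\tau = \sqrt{2 \log (4\bar{L})} \geq 1$, and consider a row with $g_l \neq 0$. By Hoeffding's inequality, $Z = g_l^\top \eta / \|g_l\|_2$ satisfies $\E \max\{Z - \tau, 0\} \leq \int_\tau^\infty e^{-t^2/2} \, \mathrm{d}t \leq 1/\bar{L}$. Since $\sigma_l \geq 0$, we obtain
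\begin{equation*}
\|g_l\|_2 \;=\; \E[\sigma_l(\eta) Z] \;\leq\; \tau \, \E\, \sigma_l(\eta) + \sigma_l(\eta^l)/\bar{L} \;\leq\; \tau \mu_l.
\end{equation*}
Now let $u$ be uniform on $[-\tau^{-2}, \tau^{-2}]^r$. Hoeffding's inequality shows that $|g_l^\top u| > \|g_l\|_2/\tau$ has probability at most $2e^{-\tau^2/2} = 1/(2\bar{L})$. The symmetric convex set
\begin{equation*}
U \;=\; \big\{ u \in [-\tau^{-2}, \tau^{-2}]^r \,:\, |g_l^\top u| \leq \mu_l \;\; \forall l \in [\bar{L}] \big\}
\end{equation*}
thus fills at least half of this cube. Set $E_0 = AU/2$. The set $b + E_0$ is served by~\eqref{eq:slack}, and Lemma~\ref{lem:signs} gives $\vol(E_0) \geq \frac{1}{2} (2e\tau^2)^{-r} \vol(\M)$. Since $\tau^2 \leq C \log L$, this is the required bound.

\emph{The term $\sqrt{n}$.} Here the classical estimate for an inscribed simplex suffices. Let $v^1, \ldots, v^r$ be independent and uniform on $\M$, with covariance matrix $\Sigma$. Then $\E \det(v^1, \ldots, v^r)^2 = r! \det \Sigma$. The Gaussian distribution has the largest entropy for a given covariance, so $\det \Sigma \geq (2\pi e)^{-r} \vol(\M)^2$. As $r! \geq (r/e)^r$, some realization satisfies $|\det(v^1, \ldots, v^r)| \geq (\sqrt{r}/7)^r \vol(\M)$. The parallelotope $\sum_i [0, v^i/r]$ lies in the simplex with vertices $0, v^1, \ldots, v^r$ and is therefore served. It has the form $b + E_0$, and its volume is at least $(7\sqrt{r})^{-r} \vol(\M)$.
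\end{proof}

\subsection{Convex Uncertainty Sets}\label{sec:convex}

We use a covering theorem of Arya, da Fonseca and Mount~\cite{AFM}: if $D \subseteq \R^n$ is a convex body with $\vol(D \cap -D) \geq 2^{-n} \vol(D)$ and $\epsilon \in (0, 1)$, then $D$ is covered by at most $C^n \epsilon^{-(n-1)/2}$ sets $a_j + E_j$, where each $E_j$ is a symmetric convex body and $a_j + 2E_j \subseteq (1 + \epsilon) D$. The volume condition holds whenever the centroid of $D$ is the origin~\cite{MP}.

\begin{thm}[Convex Bodies]\label{thm:convex}
Let $\Xi$ be a convex body with centroid $\xi^0$, let $\epsilon \in (0, 1)$, and set $\Xi_\epsilon = \xi^0 + (1 - \epsilon)(\Xi - \xi^0)$. Then $z_K(\Xi_\epsilon) \leq z^\star(\Xi)$ for all $K \geq (C\Lambda)^n \epsilon^{-(n-1)/2}$.
\end{thm}

\begin{proof}
Assume that $\xi^0 = 0$ and apply the covering theorem to $D = \Xi_\epsilon$. We have $a_j + 2E_j \subseteq (1 - \epsilon^2)\Xi \subseteq P$, and hence $E_j \subseteq \M(a_j)/2$. Proposition~\ref{prop:local} covers each set $a_j + E_j$ by $(C\Lambda)^n$ served sets.
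\end{proof}

The covering theorem only improves the dependence on $\epsilon$. Observation~\ref{obs:packing} with $B = \Xi_\epsilon$ and $E = \frac{\epsilon}{2}(\Xi \cap -\Xi)$ already gives the bound $(C\Lambda/\epsilon)^n$.

\begin{rem}[Relative Error]\label{rem:relative}
If $\mathcal{X}$ is a cone, $T$ is constant and $h$ is linear, then $z_K(t\Xi) = t z_K(\Xi)$ for all $t > 0$. If in addition $\xi^0 = 0$, then Theorem~\ref{thm:convex} states that $z_K(\Xi) \leq z^\star(\Xi)/(1 - \epsilon)$.
\end{rem}

\subsection{Budget Uncertainty Sets}\label{sec:budget}

Exactness requires policies that reach the boundary of $\Xi$, where the Macbeath regions may degenerate. We deal with this by moving a scenario to a nearby face and serving the displacement by a simplex.

\begin{thm}[Budget Sets]\label{thm:budget}
Let $\Xi = \{ \xi \in [0, 1]^n : \sum_i \xi_i \leq \Gamma \}$ with $\Gamma \in [n]$. Then $z_K(\Xi) = z^\star(\Xi)$ for all $K \geq (C \Lambda \log n)^n$.
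\end{thm}

\begin{proof}
The set $\Xi$ is the union of the slabs $\{ \xi \in [0, 1]^n : g - 1 \leq \sum_i \xi_i \leq g \}$, $g \in [\Gamma]$, so it suffices to cover one slab. Appending the coordinate $g - \sum_i \xi_i$ identifies it affinely with
\begin{equation*}
H \;=\; \Big\{ u \in [0, 1]^m \,:\, \sum_i u_i = g \Big\}, \qquad m = n + 1.
\end{equation*}
We transfer $P$ and the served sets along this identification. Let $\omega(t) = \min\{t, 1 - t\}$. For $u \in H$, let $v \in \{0, 1\}^m$ be obtained by rounding each coordinate of $u$ to a nearest integer.

Assume first that $\omega(u_i) < 1/m$ for all $i$. Then $\|u - v\|_1 < 1$, which implies that $v \in H$. Consider the balanced transportation problem with supplies $u_i$ at the indices with $v_i = 0$ and demands $1 - u_j$ at the indices with $v_j = 1$. The north-west corner rule gives $u - v = \sum t_{ij} (\ue_i - \ue_j)$ with $t_{ij} \geq 0$ and $\sum t_{ij} \leq 1$, where $(i, j)$ runs over a monotone path through the transportation table. This path corresponds to a spanning tree, so the vectors $\ue_i - \ue_j$ are linearly independent. Hence $u$ lies in the simplex with vertices $v$ and $v + \ue_i - \ue_j \in H$. There are at most $2^m$ choices each for $v$ and for the path, so $4^m$ served sets cover all such points $u$.

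Assume now that $\omega(u_j) \geq 1/m$ for some $j$. Let $\tau = 1/(4m^2)$ and $I = \{ i : \omega(u_i) < \tau \}$, and define
\begin{equation*}
\pi(u) \;=\; u - \sum_{i \in I} (u_i - v_i)(\ue_i - \ue_j).
\end{equation*}
This changes the $j^\text{th}$ coordinate by at most $1/(4m)$. Thus $\pi(u)$ lies in the face $F = \{ u' \in H : u'_i = v_i \; \forall i \in I \}$, and it satisfies $\omega(\pi_j(u)) \geq 1/(2m)$ as well as $\omega(\pi_i(u)) \geq \tau$ for $i \notin I$.

Split $[\tau, 1 - \tau]$ at $1/2$, at the points $(5/4)^k \tau < 1/2$ and at their mirror images. This gives at most $C \log m$ intervals, and any two points $t, t'$ of the same interval satisfy $|t - t'| \leq \omega(t)/4$. Group the points $u$ into classes according to $j$, $I$, $(v_i)_{i \in I}$ and the intervals that contain $\pi_i(u)$, $i \notin I$. There are at most $m (C \log m)^m$ classes.

Fix a class, and let $a$ be the image under $\pi$ of one of its members. Every member $u$ is the midpoint of
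\begin{equation*}
u' = a + 2 \big( \pi(u) - a \big) \qquad \text{and} \qquad u'' = a + 2 \big( u - \pi(u) \big).
\end{equation*}
By the choice of the intervals, $a \pm 4(\pi(u) - a) \in F \subseteq P$. Hence $u' \in F \cap (a + \M(a)/2)$. By Proposition~\ref{prop:local}, this set is covered by $(C\Lambda)^n$ served sets $B \subseteq F$.

Let $S$ be the simplex with vertices $a$ and $a + (1 - 2v_i)(\ue_i - \ue_j)/(2m)$, $i \in I$. We have $S \subseteq H$ since $\omega(a_j) \geq 1/(2m)$. Moreover, $u'' \in S$, because its barycentric coordinates $4m\,\omega(u_i)$, $i \in I$, sum to at most one. All directions of $F$ vanish on $I$, whereas no nonzero direction of $S$ does. By Observation~\ref{obs:served}, the sets $(B + S)/2$ are served, and they cover the class. Summing over the classes and slabs proves the theorem.
\end{proof}

The same bound holds for $\{ \xi \in [-1, 1]^n : \|\xi\|_1 \leq \Gamma \}$, which is a union of $2^n$ reflected copies of $\Xi$.

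\subsection{Box Uncertainty Sets}\label{sec:box}

Theorem~\ref{thm:budget} covers the box as the case $\Gamma = n$. If $L$ is polynomial in $n$, however, its factor $\log n$ is as large as $\Lambda$ itself. To obtain the correct exponent, we show that a coordinate at distance $2^{-j}$ from the boundary needs a relative resolution of only $j / \log L$.

We write $\kl(r \| p)$ for the relative entropy between Bernoulli distributions with means $r$ and $p$.

\begin{lem}\label{lem:kl}
Let $p \in (0, 1)$, $r \in [0, 1]$ and $\alpha = |r - p| \log(1/p)$. Then $\kl(r \| p) \geq \min\{ \alpha/3, \, \alpha^2/18 \}$.
\end{lem}

\begin{proof}
We have $\kl(r \| p) = \int_p^r \frac{r - t}{t(1 - t)} \, \mathrm{d}t$. If $r \leq 3\sqrt{p}$, then this is at least $(r - p)^2/(6\sqrt{p}) \geq \alpha^2/18$, since $\sqrt{p} \log^2(1/p) \leq 16/e^2 < 3$. Otherwise, the range $t \in [p, \sqrt{p}]$ alone contributes at least $\frac{2r}{3} \cdot \frac{1}{2} \log(1/p) \geq \alpha/3$.
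\end{proof}

\begin{thm}[Boxes]\label{thm:box}
Let $\Xi = [0, 1]^n$. Then $z_K(\Xi) = z^\star(\Xi)$ for all $K \geq (C \log L \, \log\log n)^n$.
\end{thm}

\begin{proof}
By reflection, and at the cost of a factor $2^n$, it suffices to cover $[0, 1/2]^n$. Choose a decision with nonnegative slack at each vertex of $[0, 1]^n$, and let $Y$ be the multilinear interpolation of these decisions. Then $\sigma(\xi) = s(\xi, Y(\xi))$ is multilinear and nonnegative on $[0, 1]^n$. Set
\begin{equation*}
J = \lceil \log_2 (4n) \rceil, \qquad \kappa = 2^{-J-1}, \qquad q = \log (4\bar{L}/\kappa) \leq C \log L.
\end{equation*}
For $p \in \{ 0, 2^{-2}, \ldots, 2^{-J} \}^n$, let $B_p$ be the box whose $i^\text{th}$ side is $[p_i, 2p_i]$ if $p_i > 0$ and $[0, 2^{-J}]$ if $p_i = 0$. These boxes cover $[0, 1/2]^n$. Fix $p$, and let $I = \{ i : p_i > 0 \}$ and $F = \{ \xi \in [0, 1]^n : \xi_i = 0 \; \forall i \notin I \}$.

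\emph{The policies.} Let $M_l$ be the maximum of $\sigma_l$ over $F$. Averaging the pairs $(\xi, Y(\xi))$ over one maximizer per row gives a pair $(\bar{\xi}, \bar{y})$ with $\bar{\xi} \in F$ and $s_l(\bar{\xi}, \bar{y}) \geq M_l/\bar{L}$ for all $l$. For $a \in B_p \cap F$, define $b$ through
\begin{equation*}
a \;=\; p/2 + \kappa \bar{\xi} + (1/2 - \kappa) b.
\end{equation*}
Then $b \in F$, since $\kappa \leq p_i/2$ and $a_i - p_i/2 \leq 3/8 \leq 1/2 - \kappa$ for $i \in I$. Consider the affine policy
\begin{equation*}
y_a(\xi) \;=\; Y(p)/2 + \kappa \bar{y} + (1/2 - \kappa) Y(b) + \nabla Y(p) (\xi - a).
\end{equation*}
Its slack equals $\sigma(p)/2 + \kappa s(\bar{\xi}, \bar{y}) + (1/2 - \kappa) \sigma(b) + \nabla \sigma(p)(\xi - a)$. For $i \notin I$, multilinearity gives $\partial_i \sigma(p) = \sigma(p + \ue_i) - \sigma(p) \geq -\sigma(p)$. Moreover, $\sum_{i \notin I} \xi_i \leq 1/4$ on $B_p$. The slack at $\xi \in B_p$ is therefore nonnegative whenever $u = (\xi_i - a_i)_{i \in I}$ satisfies
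\begin{equation}\label{eq:box_condition}
\Big| \sum_{i \in I} \partial_i \sigma_l(p) \, u_i \Big| \;\leq\; \frac{\sigma_l(p)}{4} + \frac{\kappa M_l}{\bar{L}} \qquad \forall l \in [\bar{L}].
\end{equation}

\emph{The volume served.} Let $u_i$, $i \in I$, be independent and uniform on $[-w_i, w_i]$, where $w_i = p_i \log(1/p_i)/(32q)$. We show that~\eqref{eq:box_condition} holds with probability at least $1/2$. Fix a row $l$. If $\sigma_l(p) = 0$, then $\sigma_l$ vanishes on $F$ and there is nothing to prove.

Otherwise, take the product distribution with mean $p$ on the vertices $v$ of $F$, and reweight it by the density $\sigma_l(v)/\sigma_l(p)$. Let $r$ be the mean of the new distribution. The density is at most $e^\rho$, where $\rho = \log (M_l/\sigma_l(p))$. Relative entropy with respect to a product distribution is superadditive, so $\sum_{i \in I} \kl(r_i \| p_i) \leq \rho$. Differentiating the product distribution with respect to $p_i$ shows that
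\begin{equation*}
\sum_{i \in I} \partial_i \sigma_l(p) \, u_i \;=\; \sigma_l(p) Z, \qquad \text{where } Z = \sum_{i \in I} \frac{r_i - p_i}{p_i(1 - p_i)} \, u_i.
\end{equation*}
Let $\alpha_i = |r_i - p_i| \log(1/p_i)$. Since $p_i \leq 1/4$, the $i^\text{th}$ summand of $8qZ$ has mean zero and absolute value at most $\alpha_i/3$. Hoeffding's lemma and Lemma~\ref{lem:kl} give
\begin{equation*}
\log \E\, e^{\pm 8qZ} \;\leq\; \sum_{i \in I} \min \{ \alpha_i/3, \, \alpha_i^2/18 \} \;\leq\; \rho.
\end{equation*}
Thus $|Z| \leq (\rho + q)/(8q)$, except with probability $2e^{-q} \leq 1/(2\bar{L})$. Using $\rho \leq q + e^{\rho - q}$, we obtain on this event that $\sigma_l(p) |Z| \leq \sigma_l(p)/4 + M_l e^{-q}$. This implies the $l^\text{th}$ inequality in~\eqref{eq:box_condition}, and a union bound over $l$ proves the assertion.

\emph{The count.} Let $E$ be the symmetric convex set of all $u \in \prod_{i \in I} [-w_i, w_i]$ that satisfy~\eqref{eq:box_condition}. We have shown that $\vol(E/2) \geq \frac{1}{2} \prod_{i \in I} w_i$. By Observation~\ref{obs:packing}, at most $2 \prod_{i \in I} (1 + p_i/w_i)$ sets $a + E$ with $a \in B_p \cap F$ cover $B_p \cap F$. The sets served by the corresponding policies $y_a$ then cover $B_p$. Summing over $p$, we need at most
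\begin{equation*}
2 \bigg( 1 + \sum_{j=2}^J \Big( 1 + \frac{32q}{j \log 2} \Big) \bigg)^n \;\leq\; 2 \, (J + 47 q \log J)^n \;\leq\; (C \log L \, \log\log n)^n
\end{equation*}
policies.
\end{proof}

\section{Necessary Numbers of Policies}\label{sec:lower}

The proof of Proposition~\ref{prop:local} loses a factor $\sqrt{\log L}$ twice: once in the gradient of each slack, and once in the union bound over the rows. We now show that the full factor $\log L$ is necessary.

Given subsets $S_1, \ldots, S_N$ of $[n]$, consider the instance of~\eqref{eq:two_stage} that has no first-stage decisions and the second-stage problem
\begin{equation}\label{eq:hard}
\begin{array}{l@{\quad}l@{\qquad}l}
\text{minimize} & y_0 \\
\text{subject to} & y_{jv} \geq 0 & \forall j \in [N], \; \forall v \in \{-1, 1\}^{S_j} \\
& \sum_v y_{jv} \leq y_0 & \forall j \in [N] \\
& \sum_v v_i \, y_{jv} = \xi_i & \forall j \in [N], \; \forall i \in S_j.
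\end{array}
\end{equation}
Counting each equation twice, this problem has at most $3 \sum_j 2^{|S_j|}$ constraints. If the sets $S_j$ cover $[n]$, then its optimal value is $\|\xi\|_\infty$ for every $\xi \in \R^n$. For $R \subseteq [n]$, let $p_R$ be the fraction of indices $j$ with $R \subseteq S_j$.

\begin{lem}[Set Families]\label{lem:family}
Let $1 \leq \lambda \leq \sqrt{n}/2$ and $\ell = \lceil \log(4n)/\log(n/\lambda^2) \rceil$. There are sets $S_1, \ldots, S_N$ such that
\begin{equation*}
\text{(i)} \;\; \sum_j 2^{|S_j|} \leq 68 n e^{2\lambda} \log(4n), \qquad
\text{(ii)} \;\; p_{\{i\}} \geq \frac{\lambda}{2n} \;\; \forall i, \qquad
\text{(iii)} \;\; \sum_{|R| > \ell} p_R^2 \leq \frac{1}{n + 1}.
\end{equation*}
\end{lem}

\begin{proof}
Let $N = \lceil 16 n e^\lambda \log(4n) \rceil$, and place each $i$ in each $S_j$ independently with probability $\delta = \lambda/n$. Since $\E\, 2^{|S_j|} = (1 + \delta)^n \leq e^\lambda$, Markov's inequality shows that (i) fails with probability at most $1/4$. By the Chernoff bound, (ii) fails with probability at most $n e^{-N\delta/8} \leq 1/4$. Finally, $\E\, p_R^2 \leq \delta^{2|R|} + \delta^{|R|}/N$. As $\lambda^2/n \leq 1/4$ and $(\lambda^2/n)^\ell \leq 1/(4n)$, we get
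\begin{equation*}
\E \sum_{|R| > \ell} p_R^2 \;\leq\; \sum_{m > \ell} \frac{(\lambda^2/n)^m}{m!} + \frac{e^\lambda}{N} \;\leq\; \Big( \frac{\lambda^2}{n} \Big)^{\ell + 1} + \frac{1}{16n} \;\leq\; \frac{1}{8n}.
\end{equation*}
Hence (iii) also fails with probability at most $1/4$.
\end{proof}

\begin{thm}[Lower Bound]\label{thm:lower}
Let $n$ be sufficiently large and $L \geq n^2$, and set $\beta = \log(4n/\Lambda^2)/\log n$. There is an instance~\eqref{eq:hard} with at most $L$ constraints and second-stage value $\|\xi\|_\infty$ such that
\begin{equation*}
z_K(\Xi) \;\geq\; \frac{\beta \Lambda}{C} \left( \frac{\vol(\Xi)}{K} \right)^{1/n}
\end{equation*}
for every $K$ and every nonempty compact set $\Xi \subseteq \R^n$.
\end{thm}

Note that $\beta \geq 2\gamma$ if $L \leq \exp(n^{1/2-\gamma})$, and that $\beta \geq 1/\log n$ in all cases.

\begin{proof}
Apply Lemma~\ref{lem:family} with $\lambda = \Lambda/5$, which is at least $1$ for large $n$. Then $\ell \leq 4/\beta$. The number of constraints is at most $204 n \log(4n) L^{2/5}$, and this is at most $L$ for large $n$ because $L^{3/5} \geq n^{6/5}$. The sets $S_j$ cover $[n]$ by property (ii).

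Fix $\theta > 0$ and an affine policy $y$. Let $D \subseteq [-\theta, \theta]^n$ be the polytope on which $y$ is feasible in~\eqref{eq:hard} and satisfies $y_0(\xi) \leq \theta$. We will show that
\begin{equation}\label{eq:piece}
\vol(D)^{1/n} \;\leq\; 24 e \ell \theta / \lambda.
\end{equation}
For every $\theta > z_K(\Xi)$, the set $\Xi$ is covered by $K$ such polytopes, so~\eqref{eq:piece} implies the theorem.

\emph{Symmetrization.} Assume that $\vol(D) > 0$. The function $a \mapsto \vol(D \cap (2a - D))$ vanishes outside $D$ and has integral $2^{-n} \vol(D)^2$. Hence there is $a \in D$ for which $D_0 = D \cap (2a - D)$ has volume at least $2^{-n} \vol(D)$. Any affine function $f$ that is nonnegative on $D$ satisfies $f \leq 2f(a)$ on $D_0$.

\emph{A bounded polynomial.} For $\zeta \in [-1, 1]^n$, define
\begin{equation*}
\Phi(\xi, \zeta) \;=\; \frac{1}{N} \sum_{j=1}^N \sum_v y_{jv}(\xi) \prod_{i \in S_j} (1 + \zeta_i v_i) \;=\; \sum_{R \subseteq [n]} \phi_R(\xi) \prod_{i \in R} \zeta_i.
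\end{equation*}
The coefficients $\phi_R$ are affine in $\xi$. On $D$, the constraints of~\eqref{eq:hard} imply that
\begin{equation*}
\Phi(\xi, \zeta) \geq 0, \qquad |\phi_R(\xi)| \leq p_R \, \theta, \qquad \phi_{\{i\}}(\xi) = p_{\{i\}} \, \xi_i.
\end{equation*}
Let $\xi$, $\eta$ and $A$ be given by Lemma~\ref{lem:signs} for $D_0$, and consider the univariate polynomial $\psi(t) = \E\, \Phi(\xi, t\eta)$. For $t \in [-1, 1]$, we have
\begin{equation}\label{eq:psi}
0 \;\leq\; \psi(t) \;\leq\; 2 \, \E\, \Phi(a, t\eta) \;=\; 2 \phi_\emptyset(a) \;\leq\; 2\theta.
\end{equation}
Since $A$ has a positive diagonal, property (ii) gives
\begin{equation}\label{eq:derivative}
\psi'(0) \;=\; \sum_{i=1}^n p_{\{i\}} A_{ii} \;\geq\; \frac{\lambda}{2n} \tr A \;\geq\; \frac{\lambda}{4e} \vol(D_0)^{1/n} \;\geq\; \frac{\lambda}{8e} \vol(D)^{1/n}.
\end{equation}

\emph{Truncation.} We next show that the terms of $\psi$ of degree above $\ell$ are small. Let $f_0, \ldots, f_n$ be a basis of the affine functions that is orthonormal under the distribution of $\xi$, and write $\phi_R = \sum_{k=0}^n b_{Rk} f_k$. Then $\sum_k b_{Rk}^2 = \E\, \phi_R(\xi)^2 \leq p_R^2 \theta^2$. The products $\eta_R = \prod_{i \in R} \eta_i$ are orthonormal as well. For $|t| \leq 1$, two applications of the Cauchy--Schwarz inequality and property (iii) yield
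\begin{equation*}
\bigg| \sum_{k=0}^n \E \Big[ f_k(\xi) \sum_{|R| > \ell} t^{|R|} b_{Rk} \, \eta_R \Big] \bigg|
\;\leq\; \sum_{k=0}^n \Big( \sum_{|R| > \ell} b_{Rk}^2 \Big)^{1/2}
\;\leq\; \theta \Big( (n + 1) \sum_{|R| > \ell} p_R^2 \Big)^{1/2} \;\leq\; \theta.
\end{equation*}
The left-hand side equals $|\psi(t) - \psi_\ell(t)|$, where $\psi_\ell$ is the truncation of $\psi$ to degree $\ell$. By~\eqref{eq:psi}, we thus have $|\psi_\ell| \leq 3\theta$ on $[-1, 1]$. Bernstein's inequality states that $|Q'(0)| \leq \ell \max_{[-1, 1]} |Q|$ for every polynomial $Q$ of degree at most $\ell$. It gives $\psi'(0) = \psi_\ell'(0) \leq 3\ell\theta$, which together with~\eqref{eq:derivative} proves~\eqref{eq:piece}.
\end{proof}

The last column of Table~\ref{tab:summary} follows directly. Indeed, $z^\star = 1$ for the box $[0, 1]^n$ and for the budget set, the budget set contains $[0, \Gamma/n]^n$, and the shrunken box has volume $(1 - \epsilon)^n$. Moreover, the instance~\eqref{eq:hard} with $\Xi = [-1, 1]^n$ satisfies the conditions of Remark~\ref{rem:relative}. For $n^2 \leq L \leq \exp(n^{1/2-\gamma})$ with fixed $\gamma > 0$, the number of policies needed to guarantee any fixed relative error in that class is therefore $\Theta(\log L)^n$.

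We can now answer the question from the introduction. Let $K^\star(n, L)$ be the smallest $K$ such that $z_K = z^\star$ for all instances of~\eqref{eq:two_stage} with $\Xi = [0, 1]^n$ and at most $L$ constraints.

\begin{cor}[Number of Policies for Exactness]\label{cor:main}
For all sufficiently large $n$ and all $L \geq n^2$, we have
\begin{equation*}
\left( \frac{\Lambda}{C \log \Lambda} \right)^n \;\leq\; K^\star(n, L) \;\leq\; (C \Lambda \log \Lambda)^n.
\end{equation*}
In particular, $K^\star(n, L) = \Lambda^{(1+o(1))n}$ as $n \to \infty$, uniformly in $L \geq n^2$.
\end{cor}

\begin{proof}
If $\Lambda = \log L$, then $\log\log n \leq \log \Lambda$, and the upper bound follows from Theorem~\ref{thm:box}. If $\Lambda = \sqrt{n}$, then $\log n = 2 \log \Lambda$, and it follows from Theorem~\ref{thm:budget} with $\Gamma = n$. Theorem~\ref{thm:lower} gives $K^\star(n, L) \geq (\beta\Lambda/C)^n$. Here $\beta \geq 1/2$ if $\Lambda \leq n^{1/4}$, and $\beta \geq 1/\log n \geq 1/(4 \log \Lambda)$ otherwise.
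\end{proof}

We close with an example which shows that the logarithmic dependence on the model size does not extend to semidefinite recourse.

\begin{ex}
Consider the second-stage problem
\begin{equation*}
\min_{y_0, Y} \left\{ y_0 \,:\, \begin{pmatrix} y_0 & \xi^\top \\ \xi & Y \end{pmatrix} \succeq 0, \;\; Y_{ii} \leq y_0 \;\; \forall i \in [n] \right\},
\end{equation*}
whose value is again $\|\xi\|_\infty$. For an affine policy, define $D$, $a$, $D_0$ and $(\xi, \eta, A)$ as in the proof of Theorem~\ref{thm:lower}. On $D_0$, we have $(\eta^\top \xi)^2 \leq \theta \, \eta^\top Y(\xi) \eta \leq 2\theta \, \eta^\top Y(a) \eta$. Taking expectations gives $\tr A \leq \theta \sqrt{2n}$, and Lemma~\ref{lem:signs} yields $\vol(D)^{1/n} \leq C\theta/\sqrt{n}$. Thus, a model with one matrix inequality of order $n + 1$ and $n$ linear constraints already requires $(\sqrt{n}/C)^n$ policies for exactness on the box.
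\end{ex}

\section{Conclusions}\label{sec:conclusions}

Reproducing the recourse function of a linear program can take exponentially many pieces in the number of constraints. Matching its worst case over a box is much cheaper: each uncertain parameter multiplies the number of affine policies by roughly $\min\{\log L, \sqrt{n}\}$, and for $L \geq n^2$ this rate cannot be improved beyond lower-order factors. Our lower bound holds for arbitrary regions, so it also limits every partitioning scheme that uses one affine rule per cell.

Several questions remain open. Our upper bounds are existence results and do not come with efficient algorithms. We do not know whether the factor $\log\log n$ in Theorem~\ref{thm:box} is necessary, and our bounds for budget sets do not match when $\Gamma$ is much smaller than $n$. Finally, our arguments rely on the convexity of the set of feasible pairs $(\xi, y)$, so they do not apply to integer or random recourse.

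\end{document}
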